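# SHORT PROOFS FOR THE RECOVERY OF CAUSAL POLY-TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rebane and Pearl showed that pairwise statistics determine the skeleton of a non-degenerate poly-tree, and that the direction of a branch is recoverable exactly when the branch lies in a causal basin. This paper gives short, self-contained proofs of both statements. The skeleton is obtained by cutting one arrow and comparing the sides of one triangle. Each recoverable direction is obtained by a direct test, and any other direction can be reversed by Bayes' rule. Neither the d-separation theorem nor the theory of Markov equivalence is needed.

## 1. INTRODUCTION

A poly-tree is a directed graph whose skeleton, the graph left when directions are ignored, is a tree. Rebane and Pearl [1] showed that the maximum weight spanning tree (*MWST*) algorithm of Chow and Liu [2] finds the skeleton of a non-degenerate poly-tree, and they identified the branches whose directions can then be found.

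Their proof compares an unlinked pair with every branch on the path between its ends, and so needs independence relations at the interior nodes of that path. These follow from the d-separation theorem. Chatterjee and Vidyasagar [3, Proposition 9.1] derive them directly, by partitioning the tree and integrating out variables. For linear models, Lou, Hu and Li [4] and Tramontano, Monod and Drton [5] use Wright's path formula instead. As for directions, [1] only sketches why nothing outside the basins can be recovered, while [4] appeals to the general theorems of Verma and Pearl [6] and Meek [7].

The proofs given here need independence relations of only two kinds, both of which can be read off the generating process. Several ingredients are borrowed. Margolin et al. [8, Theorem 2] observed that the strictly lightest side of a triangle is excluded from the Chow–Liu tree, and triangles are also pruned in [3]. Separating unlinked nodes by at most one variable underlies the algorithm of Wang et al. [9]. The orientation test is a variant of the "potential cause" criterion of Pearl and Verma [10], and rests on the familiar link between dependence and common ancestry (see [11]). The reversal is a special case of the covered-edge reversals of Chickering [12]. The contribution is to reduce the two recovery theorems to these elementary steps, each proved below in the form needed.

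## 2. THE *MWST* ALGORITHM

### 2.1 The Weights

Let $P$ be a distribution of $N$ discrete variables. The weight of a pair of variables is its mutual information, and we also use the conditional version:

$$I(A,B)=E\log\frac{P(A\mid B)}{P(A)},\qquad I(A,B\mid C)=E\log\frac{P(A\mid B,C)}{P(A\mid C)}. \tag{1}$$

Both are non-negative. The first vanishes exactly when $A$ and $B$ are independent, and the second exactly when they are independent given $C$. Weights are taken to be finite, as they are whenever the variables have finitely many values. Values of probability zero are discarded.

### 2.2 Summary of the Algorithm

1. List all pairs by decreasing weight, breaking ties arbitrarily.
2. Go through the list, selecting each pair unless its ends are already connected by selected pairs.

Once a pair has been examined, its ends are connected, whether or not it was selected. Hence the output is a spanning tree, and

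> *a pair is rejected if its ends are joined by a chain of pairs listed before it.*

The pairs in this chain need not have been selected, nor need they be true branches.

## 3. RECOVERING THE POLY-TREE

### 3.1 The Problem Statement

We are given a distribution

$$P(x_1,\dots,x_N)=\prod_{i=1}^N P(x_i\mid \mathrm{pa}(x_i)), \tag{2}$$

where $\mathrm{pa}(x_i)$ is the set of parents of $x_i$ in an unknown *generating poly-tree* (GPT). Deleting a branch splits the GPT into two *sides*, one containing each end of the branch. Every node counts as its own ancestor. A *trek* is a path

$$A\leftarrow\cdots\leftarrow R\rightarrow\cdots\rightarrow C,$$

where $R$ may be $A$ or $C$. Two nodes have a common ancestor exactly when the path between them is a trek: follow the directed paths from the ancestor to the two nodes, starting at the last node they share.

A path is *unblocked* by a set $S$ of nodes other than its ends if every node at which its arrows converge is an ancestor of a member of $S$, and none of its other nodes is in $S$. The GPT is *non-degenerate* if the ends of every path unblocked by $S$ are dependent given $S$. This is the form of non-degeneracy that the proofs in [1] use (see Section 3.4). We need only the following special case.

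**(ND)** *The ends of a trek are dependent, and remain dependent given any one node off the trek.*

A *causal basin* consists of a node with several parents, its descendants, and the parents of all these nodes. Thus a branch $U\to V$ lies in a basin exactly when some ancestor of $V$ has at least two parents. The direction of a branch is *recoverable* if it is the same in every non-degenerate GPT for $P$.

We use the standard realization of (2) by independent noise, as in [10]. Generate the variables, parents first, as

$$x_i=f_i(\mathrm{pa}(x_i),\varepsilon_i).$$

Here the $\varepsilon_i$ are independent and uniform on $[0,1)$, and $f_i$ assigns to each value of $x_i$ an interval of length $P(x_i\mid\mathrm{pa}(x_i))$. Two facts follow for any GPT, degenerate or not.

**(F1)** *The path between two dependent nodes is a trek.*

Indeed, each variable is a function of the noises of its ancestors. Nodes with no common ancestor are therefore independent.

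**(F2)** *If $B\to C$ and $A\ne B$ is on $B$'s side of this branch, then $A$ and $C$ are independent given $B$.*

No arrow enters $B$'s side, so $(A,B)$ is a function of the noises on that side. The only arrow entering $C$'s side comes from $B$, so $C=g(B,Z)$, where $Z$ collects the noises on $C$'s side. As $Z$ is independent of $(A,B)$, the law of $C$ given $A=a,\ B=b$ is that of $g(b,Z)$, which does not involve $a$.

### 3.2 Summary of the Recovery Procedure

1. Find the skeleton by the *MWST* algorithm.
2. Direct a branch from $U$ to $V$ if there are distinct nodes $A,C\ne V$, with $A$ on $U$'s side of the branch (possibly $A=U$), such that

$$I(A,V)>0,\qquad I(C,V)>0,\qquad I(A,C)=0. \tag{3}$$

3. Leave all other branches undirected.

Only pairwise weights are used, and no decision in step 2 depends on any other.

### 3.3 Theoretical Basis for the Procedure

**Theorem 1.** For a non-degenerate GPT, the *MWST* algorithm returns the skeleton, however ties are broken.

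**Proof:** The output and the skeleton both have $N-1$ branches, so it suffices to show that every unlinked pair $A,C$ is rejected. By Section 2.2, we need only join $A$ to $C$ by a chain of strictly heavier pairs.

If $I(A,C)=0$, the path in the GPT is such a chain, since branches have positive weight by (ND).

Otherwise the path is a trek, by (F1), so it has an arrow pointing into one of its ends. Name the ends so that this arrow is $B\to C$. Since the pair is unlinked, $B\ne A$. By (F2), $A$ and $C$ are independent given $B$, and so

$$I(A,B)-I(A,C)=E\log\frac{P(A\mid B)}{P(A\mid C)}=E\log\frac{P(A\mid B,C)}{P(A\mid C)}=I(A,B\mid C). \tag{4}$$

Symmetrically, $I(C,B)-I(A,C)=I(C,B\mid A)$. Both differences are positive by (ND), because $B$ splits the trek into a trek avoiding $C$ and a trek avoiding $A$. Thus $A,B,C$ is the required chain. ∎

The skeleton is also the only spanning tree of maximum weight. If a spanning tree contains an unlinked pair, delete that pair. Some pair of its heavier chain reconnects the two pieces and increases the total weight.

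**Theorem 2.** In a non-degenerate GPT, the direction of a branch is recoverable if and only if the branch lies in a causal basin. The procedure of Section 3.2 directs exactly these branches, and directs them correctly.

**Proof:** Theorem 1 determines the skeleton. By (F1) and (ND), two nodes are dependent exactly when they have a common ancestor.

*The test never errs.* Suppose (3) holds but the true arrow is $V\to U$. The trek from $V$ to $A$ begins with this outgoing arrow, so $V$ is an ancestor of $A$. A common ancestor of $V$ and $C$ is then a common ancestor of $A$ and $C$, contradicting $I(A,C)=0$. Since the test depends only on $P$, any direction it assigns holds in every non-degenerate GPT for $P$.

*Inside a basin the test applies.* Let $U\to V$ lie in a basin. If $V$ has another parent, call it $C$ and put $A=U$. Otherwise some ancestor of $U$ has two parents $A,C$, and both lie on $U$'s side. In either case $A$ and $C$ are ancestors of $V$, and the path between them consists of two converging arrows. This gives (3).

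*Outside the basins the arrow can be reversed.* Let $U\to V$ lie in no basin. The ancestors of $V$ then form a chain $Y_0\to\cdots\to Y_k=V$, with $Y_{k-1}=U$, which no other arrow enters. By Bayes' rule, their factors in (2) satisfy

$$P(Y_0)\prod_{i=1}^k P(Y_i\mid Y_{i-1})=P(Y_k)\prod_{i=1}^k P(Y_{i-1}\mid Y_i). \tag{5}$$

Reversing the chain changes no other factor, so it gives a GPT for $P$ that contains $V\to U$. In both orientations, the nodes with several parents and all their descendants lie off the chain. The converging arrows and the descendants of those nodes are therefore unchanged. So the same paths are unblocked by each set $S$, and the new GPT is also non-degenerate. ∎

**Corollary:** If no node of a non-degenerate GPT has two parents, then there are no basins and no direction is recoverable.

### 3.4 The Degenerate Case

Without non-degeneracy, the algorithm can still return the skeleton of any given GPT for $P$, as asserted in [1]. List pairs of equal weight by increasing distance in that skeleton. In the proof of Theorem 1, (ND) served only to make inequalities strict. Each pair in either chain is therefore still at least as heavy as $A,C$, and its ends are strictly closer together. It is listed earlier, so $A,C$ is rejected.

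The definition of non-degeneracy calls for one remark. In [1] the term is introduced as uniqueness of the skeleton, and the condition on unblocked paths is stated as a consequence. That implication fails, and uniqueness alone would not suffice for Theorem 1.

To see this, let $A_1,A_2,A_3$ be independent fair bits with the common child

$$B=(A_1\oplus A_2,\ A_2\oplus A_3),$$

where $\oplus$ is addition modulo 2. All pairs are independent, so the algorithm may return any spanning tree. Yet the GPT is unique. In any representation (2), a node with at most one parent contributes just its marginal. The four variables are not mutually independent and there are only three arrows, so exactly one node has several parents. Summing it out shows that the other three are mutually independent. Since $B$ determines every $A_i\oplus A_j$, that node must be $B$. Changing any one $A_i$ changes $B$, so all three are its parents.

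## 4. CONCLUSIONS

The recovery of the skeleton rests on one conditional independence for each dependent unlinked pair, taken across an end arrow of its path. No comparison with the remaining branches is made, and no analysis of the other interior nodes is required. In particular, the proof avoids the claim in [1] that $\min[I(A,B),I(B,C)]>I(A,C)$ whenever $B$ lies between $A$ and $C$. That claim needs qualification, since both sides vanish for $A\to W\leftarrow B\to C$.

The recovery of a direction rests on one alternative. Either the ancestors of the arrow's head include two independent nodes, which reveal the direction, or they form a chain, which can be reversed. This replaces both the propagation of arrows through the basins and the appeal to general theorems on equivalent graphs.

## REFERENCES

1. Rebane, G., and Pearl, J., "The Recovery of Causal Poly-Trees from Statistical Data," *Uncertainty in Artificial Intelligence* (1987); arXiv:1304.2736.

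2. Chow, C.K., and Liu, C.N., "Approximating Discrete Probability Distributions with Dependence Trees," *IEEE Transactions on Information Theory*, Vol. IT-14, No. 3 (1968), pp. 462–467.

3. Chatterjee, S., and Vidyasagar, M., "Estimating Large Causal Polytrees from Small Samples," arXiv:2209.07028.

4. Lou, X., Hu, Y., and Li, X., "Learning Linear Polytree Structural Equation Models," *Transactions on Machine Learning Research* (2025); arXiv:2107.10955.

5. Tramontano, D., Monod, A., and Drton, M., "Learning Linear Non-Gaussian Polytree Models," *Uncertainty in Artificial Intelligence* (2022); arXiv:2208.06701.

6. Verma, T., and Pearl, J., "Equivalence and Synthesis of Causal Models," *Uncertainty in Artificial Intelligence* (1990).

7. Meek, C., "Causal Inference and Causal Explanation with Background Knowledge," *Uncertainty in Artificial Intelligence* (1995).

8. Margolin, A.A., et al., "ARACNE: An Algorithm for the Reconstruction of Gene Regulatory Networks in a Mammalian Cellular Context," *BMC Bioinformatics*, Vol. 7, Suppl. 1 (2006), S7; arXiv:q-bio/0410037.

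9. Wang, Y., Gao, M., Tai, W.M., Aragam, B., and Bhattacharyya, A., "Optimal Estimation of Gaussian (Poly)trees," arXiv:2402.06380.

10. Pearl, J., and Verma, T., "A Theory of Inferred Causation," *Principles of Knowledge Representation and Reasoning* (1991), pp. 441–452.

11. Textor, J., Idelberger, A., and Liśkiewicz, M., "Learning from Pairwise Marginal Independencies," *Uncertainty in Artificial Intelligence* (2015); arXiv:1508.00280.

12. Chickering, D.M., "A Transformational Characterization of Equivalent Bayesian Network Structures," *Uncertainty in Artificial Intelligence* (1995); arXiv:1302.4938.
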